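# Submodular Maximization in the Fewest MapReduce Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Vondrák gave a 2-round MapReduce algorithm that achieves a factor of almost $1/2$ for monotone submodular maximization under a cardinality constraint $k$, with memory about $\sqrt{nk}$. With memory about $k(n/k)^{1/d}$, a constant factor takes $d$ rounds. We ask how far $1/2$ can be improved in this minimum number of rounds. We assume that $d\ge2$ is fixed, that $k=\omega(\log n)$, that a machine can query the function only on elements it holds, and that a sample can be broadcast in each round.

We prove that no $d$-round algorithm beats
$$d-\sqrt{d(d-1)}=\tfrac12+\tfrac1{8d}+O(d^{-2})$$
by a constant, even with duplication and unlimited computation. This factor is exactly optimal when computation is unlimited and the constraint is imposed in expectation. In polynomial time and under the usual constraint, we reach it up to $O(d^{-2}\log d)$. For $d\le r\le 2d-2$ rounds, the optimal factor is $\frac12+\Theta(\frac{r-d+1}{d})$. If only feasible sets may be queried, as in thresholding algorithms, then beating $1/2$ by a constant takes $2d-1$ rounds.

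## 1 Introduction

Let $V$ be a set of $n$ elements and let $f:2^V\to\mathbb R^+$ satisfy $f(\emptyset)=0$. Write $f_S(A)=f(S\cup A)-f(S)$. The function is *monotone* if these marginals are nonnegative, and *submodular* if $f_S(e)\ge f_T(e)$ whenever $S\subseteq T$ and $e\notin T$. For a function with both properties, we wish to approximate
$$OPT:=\max_{S\subseteq V,\ |S|\le k}f(S).$$
On a single machine, the greedy algorithm achieves a factor of $1-1/e$ [15].

In MapReduce, the achievable factor depends on the number of rounds and on the memory of a machine. The relevant memory scales are
$$s_d:=k\,(n/k)^{1/d}.$$
With memory about $s_2=\sqrt{nk}$, Liu and Vondrák [11] use thresholding to approach $1/2$ in two rounds and $5/9$ in four. Mirrokni and Zadimoghaddam [14] obtain $0.545$ in two rounds with duplication, from core-sets that preserve almost $2-\sqrt2$ of the optimum. Barbosa et al. [3] obtain $1-1/e-\epsilon$ in $O(1/\epsilon)$ rounds.

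Less is known for smaller memory. With memory $s_d$, Lucic et al. [12] obtain $1/(2d)$ in $d$ rounds. With memory about $kn^{1/d}$, Kumar et al. [10] obtain $1/2-\epsilon$ in $O(d)$ rounds, and Assadi and Khanna [1] obtain $1-1/e-\epsilon$ in $O_\epsilon(d)$ rounds. The latter also show, in a communication model, that $\Omega(d)$ rounds are needed for any constant factor. McGregor and Vu [13] show that $1-1/e$ cannot be beaten with little communication. These results leave open whether the first number of rounds that allows a constant factor already allows $1-1/e$.

**Our contribution.** We show that it does not, and we find what it does allow. Define
$$\beta_d:=d-\sqrt{d(d-1)}=\frac{\sqrt d}{\sqrt d+\sqrt{d-1}}=\frac12+\frac1{2(\sqrt d+\sqrt{d-1})^2}.$$
Thus $\beta_2\approx0.586$, $\beta_3\approx0.551$ and $\beta_4\approx0.536$. All our results are in the oracle model of Section 1.1, with $d\ge2$, $r$ and $\epsilon>0$ fixed and $k=\omega(\log n)$. The main one is a lower bound.

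**Theorem 1.** *Let $d\le r\le 2d-2$. No randomized $r$-round algorithm with memory $o(s_{d-1})$ has an expected approximation factor better than*
$$\beta_{\lceil d/(r-d+1)\rceil}+o(1).$$
*For $r=d$ this is $\beta_d+o(1)$. The bound holds with unlimited local computation, and even if the output $S$ need only satisfy $\mathbb E|S|\le k$. With fewer than $d$ rounds the factor is $o(1)$.*

We complement it with algorithms. Here $H_d$ is the $d$-th harmonic number.

**Theorem 2.** *Memory $O(s_d\log n)$ suffices for each of the following.*

*(a) In $d$ rounds, with unlimited local computation, one can output a random set $S$ with $\mathbb E|S|\le k$ and $\mathbb Ef(S)\ge(\beta_d-\epsilon)OPT$.*

*(b) In $d$ rounds and polynomial time, one can output a set of size at most $k$ that achieves the factor $\frac12+\frac1{8d+2H_d+2}-\epsilon$ with high probability.*

*(c) In $r\ge d$ rounds and polynomial time, one can output a set of size at most $k$ that achieves the factor $\frac12+\frac{r-d+1}{512r}$ with high probability.*

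Both theorems apply when the memory is $\omega(s_d\log n)$ and $o(s_{d-1})$. Throughout this range, the best factor in the minimum number of rounds is
$$\frac12+\frac1{8d}\pm O\!\left(\frac{\log d}{d^2}\right).$$
Hence $1/2$ is the largest constant that round-optimal algorithms can guarantee at every memory scale. For $d\le r\le2d-2$, the best factor is $\frac12+\Theta(\frac{r-d+1}d)$, with absolute constants.

Our algorithms evaluate $f$ on sets larger than $k$, which thresholding never needs to do. This is unavoidable.

**Theorem 3.** *Suppose that queries and the output have size at most $k$, and that $OPT$ is known. With memory $o(s_{d-1})$, no algorithm achieves more than $1/2+o(1)$ in $2d-2$ rounds. With memory $O(s_d\log n)$, thresholding achieves $1/2$ in $d$ rounds and $5/9$ in $2d-1$ rounds, with high probability.*

In particular, the 2-round factor of [11] is optimal among all algorithms that query only feasible sets.

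The closest lower bounds concern streaming and one-way communication. Huang et al. [8] prove a bound of $2-\sqrt2=\beta_2$ for one pass. Feldman et al. [5] prove a bound of $(p+H_p^2)/(2p-H_p)$ for $p$ players. From these works we take the idea of optimal elements that look like decoys until later elements arrive. There, an adversary controls the order of arrival. A MapReduce algorithm can regroup the data as it likes, so our function must impose the order itself. It does so with nested random layers, as in Balkanski and Singer [2].

The new ingredients of Theorem 1 are the function that gives $\beta_d$ for every $d$, and its combination with these layers. Our algorithms combine sample-and-prune [10, 11], Clarkson's reweighting [4], and non-oblivious local search in the style of Filmus and Ward [6].

**Open question.** For $d\ge3$, we do not know whether $\beta_d-\epsilon$ can be achieved when $|S|\le k$ must always hold. Our bounds leave a gap of $O(d^{-2}\log d)$. We also do not address the question in [11] about the rate of convergence to $1-1/e$.

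### 1.1 The MapReduce Model

In each round, each of at most $\mathrm{poly}(n)$ machines holds at most $s$ elements, where $s\ge k$ is the *memory*. A machine may query $f$ on subsets of the elements it holds in that round. The output is a subset of the elements held by one machine in the last round. This is the distributed version of the element-store model of [8]. Some restriction of this kind is needed, since a machine that could query arbitrary sets could run the greedy algorithm alone.

Our lower bounds assume nothing else. The number of queries is unlimited, all answers become public after each round, and elements may then be reassigned and duplicated arbitrarily. They are oracle lower bounds, and make no claim about explicitly represented functions.

Our algorithms use the communication pattern of [11]. The input is partitioned once, at random, among $O(n/s)$ machines. At the start of each round, a sample of $O(s)$ elements is sent to every machine, and we count this broadcast as part of the round. If $s\ge\sqrt{n\log n}$, the broadcast also respects the bound on outgoing messages of Karloff et al. [9]. Indeed, with high probability each machine owns $O(s^2/n+\log n)$ sampled elements, and so sends $O(s)$ elements in total.

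## 2 A local search algorithm for submodular maximization

Let $O$ be an optimal solution. For the analysis, scale $f$ so that $OPT=1$. Hidden constants may depend on $d$, $r$ and $\epsilon$.

All our algorithms follow one scheme. The machines keep a common *state*, which is a list of $O(k)$ elements. In each round they update it deterministically from the sample. The new state defines a test that each element of $V$ passes or fails. We require that every element of the current sample passes.

> **Algorithm 1: SampleAndTest**
>
> $L\leftarrow(n/k)^{1/d}$, and $\pi(e)\leftarrow L^{1-d}$ for all $e\in V$.
>
> **round $j=1,\dots,r$:**
> 1. Put each $e$ in $P_j$ independently with probability $\pi(e)$. Send $P_j$ to all machines.
> 2. On each machine, update the state using $P_j$.
> 3. On each machine, set $\pi(e)\leftarrow L\pi(e)$ for each of its elements that fails the test.
>
> In round $r$, one machine computes the output from the state and $P_r$.

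**Lemma 4.** *An element that has failed $d-1$ times belongs to all later samples, so no element fails more than $d-1$ times. With high probability, every sample has size $O(s_d\log n)$.*

*Proof.* After $d-1$ failures we have $\pi(e)=1$, which gives the first claim.

Initially $\pi(V)=kL=s_d$. Condition on the history before round $j$. There are $n^{O(k)}$ candidates for the new state. Suppose the failing elements of a candidate have total weight at least $Ck\ln n$. Then $P_j$ avoids all of them with probability at most $n^{-Ck}$, and otherwise the candidate is not chosen.

For a large constant $C$, a union bound shows that with high probability no such candidate is chosen. So $\pi(V)$ grows by at most $LCk\ln n$ per round. Fact A.1 then bounds $|P_j|$. ∎

If a sample is too large, the algorithm returns $\emptyset$.

We now describe the state. Let $q$ and $N$ be constants. In round $j$ we choose $N$ *blocks*, each a subset of $P_j$ of size at most $a_j$. Blocks may overlap. For $y\in\{0,\dots,N\}^j$, let $X(y)$ be the random set obtained by ordering the blocks of each round $i\le j$ at random and taking the first $y_i$ of them. Put $F(y)=\mathbb Ef(X(y))$.

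We will specify constant weights $\mu_j(y)\ge0$ on the vectors with $y_j\ge1$. Round $j$ runs local search on the potential
$$\Gamma=\sum_y\mu_j(y)\,\frac N{y_j}\,\big(F(y)-F(y_1,\dots,y_{j-1},0)\big),$$
with the earlier blocks fixed. View $\Gamma$ as a function of the set of (element, block) pairs of round $j$. It is monotone and submodular, vanishes on $\emptyset$, and can be evaluated with $O(1)$ queries.

A *move* inserts an element into a block, and removes one element if the block was full. It is *improving* if it raises $\Gamma$ to more than $(1+k^{-2})\Gamma$. We start from the best single pair available in $P_j$, and make improving moves with elements of $P_j$ until none is left. Since $\Gamma$ is always at most $Na_j$ times its starting value, this takes $O(k^2\log k)$ moves when $a_j=O(k)$. An element of $V$ *fails* if some improving move inserts it.

The sizes $a_j$ are guessed. For a small constant $\eta$, we run one copy of the procedure for every choice of $a_1,\dots,a_r\le 2k$ among the positive multiples of $\lceil\eta k\rceil$. There are $O(1)$ copies, and they share the samples. An element passes if it passes in all copies. If $\eta$ is small enough, then for any disjoint $O_1,\dots,O_r\subseteq O$ some copy satisfies
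$$|O_j|\le qa_j\le|O_j|+\epsilon k/r\qquad\text{for all }j.$$
We say that this copy is *matched* to the sets $O_j$. We assume $\epsilon\le1$.

**Lemma 5.** *Let $A$ be a set of at most $qa_j$ elements that pass in round $j$, and let $\mathbf 1_j$ be the $j$-th unit vector. Then*
$$q\sum_y\mu_j(y)\big(F(y)-F(y-\mathbf 1_j)\big)\ \ge\ \sum_y\mu_j(y)\,\mathbb Ef_{X(y)}(A)-o(1).$$

*Proof.* Let $B$ be the final set of pairs, and let $B_i$ be the pairs of block $i$. For every passing element $e$ and every $i$, we claim that
$$\Gamma_B((e,i))\le\frac{\Gamma(B)-\Gamma(B\setminus B_i)}{a_j}+\frac{\Gamma(B)}{k^2}.$$
This is immediate if $(e,i)\in B$ or the block is not full. Otherwise, by submodularity, removing some pair of $B_i$ costs at most the first term on the right. Inserting $(e,i)$ in its place gains at least $\Gamma_B((e,i))$. This move is not improving, so the claim follows.

Now average over $i$. Exactly $y_j$ of the $N$ blocks take part in $X(y)$, so the left side averages to $\sum_y\mu_j(y)\mathbb Ef_{X(y)}(e)$. Deleting a random one of these $y_j$ blocks gives the distribution of $X(y-\mathbf 1_j)$. Hence $\Gamma(B)-\Gamma(B\setminus B_i)$ averages to $\sum_y\mu_j(y)(F(y)-F(y-\mathbf 1_j))$.

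Finally, sum over $e\in A$ and use submodularity. The blocks contain $O(k)$ elements, so $\Gamma(B)=O(1)$ and the total error is $O(1/k)$. ∎

### 2.1 A $\beta_d-\epsilon$ approximation of expected size $k$ in $d$ rounds

Let $p=d-1$, $c=\sqrt{p(p+1)}$ and $N=\lfloor qc\rfloor-1$, where $q$ is large. Let $T$ be the set of positive integer vectors $(y_1,\dots,y_p)$ with sum at most $N$. Let $T^=\subseteq T$ consist of those with sum exactly $N$. For $j\le p$, let $\mu_j(y)$ be the number of points of $T$ that begin with $y$.

In round $d$, one machine holds the blocks and $P_d$. It finds the best distribution of expected size at most $k$ over subsets of these elements, and outputs a sample from it.

*Proof of Theorem 2(a).* It suffices to exhibit one good distribution. Let $O_d=O\cap P_d$. By Lemma 4, the rest of $O$ can be partitioned into sets $O_1,\dots,O_p$ such that $O_j$ passes in round $j$. Take a matched copy, and put $\hat F(y)=\mathbb Ef(X(y)\cup O_d)$.

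For $y'\in T^=$, write $F(y')$ as a sum of increments along the path from $0$ that raises the first coordinate, then the second, and so on. For a positive vector $y=(y_1,\dots,y_j)$, the increment $F(y)-F(y-\mathbf 1_j)$ occurs exactly when $y'_i=y_i$ for $i<j$ and $y'_j\ge y_j$. There are $\mu_j(y)$ such points $y'$. Indeed, a bijection is given by taking a point of $T$ that begins with $y$ and raising its $j$-th coordinate until the sum is $N$.

Summing Lemma 5 over $j$ therefore gives
$$q\sum_{y\in T^=}F(y)\ \ge\ \sum_{y\in T}\sum_{j=1}^p\mathbb Ef_{X(y_1,\dots,y_j)}(O_j)-o(1)\ \ge\ \sum_{y\in T}\big(1-\hat F(y)\big)-o(1).$$
The second step bounds each marginal below by the marginal with respect to $X(y)\cup O_d$.

We have $|T|=\binom Np$ and $|T^=|=\frac pN|T|$. Draw $y$ uniformly from $T^=$ with probability $\frac{qp}{N+qp}$, and uniformly from $T$ otherwise. Since $\hat F\ge F$,
$$\mathbb E\hat F(y)\ge\frac N{N+qp}-o(1).$$
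Each coordinate has mean $N/p$ on $T^=$ and mean $(N+1)/(p+1)$ on $T$. As $N(N+1)\le q^2p(p+1)$,
$$\mathbb Ey_j=\frac{qN+N(N+1)/(p+1)}{N+qp}\le q.$$
So $X(y)\cup O_d$ has expected size at most $(1+\epsilon)k$. Return it with probability $1/(1+\epsilon)$, and return $\emptyset$ otherwise. As $q\to\infty$, we have $N/(N+qp)\to c/(c+p)=\beta_d$. Rescaling $\epsilon$ completes the proof. ∎

### 2.2 A $\frac12+\frac1{8d+2H_d+2}-\epsilon$ approximation in $d$ rounds and polynomial time

To control the size in every outcome, we now use exactly $q$ blocks from each round. Let $X_j=X(q,\dots,q)$, with $j$ coordinates, and let $X_0=\emptyset$. Define
$$G_j=\mathbb Ef(X_j)-\mathbb Ef(X_{j-1}),\qquad D_j(Z)=\mathbb Ef_{X_j}(Z).$$
In a matched copy, $|X_r|\le(1+\epsilon)k$. The output machine tries the $O(1)$ possible values of $X_r$ in each copy, trims each to at most $k$ elements by Fact A.2, and returns the best. Its value is at least $\sum_jG_j/(1+\epsilon)$ for every matched copy.

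**Lemma 6.** *Let $t,\zeta>0$. For all large $q$ and all $N\ge q+\lceil tq\rceil$, there are weights $\mu_j$ with the following property. In a matched copy, let $A,Z\subseteq O$, where $A$ consists of at most $qa_j$ elements that pass in round $j$. Then, for large $n$,*
$$t(2t+5)\,G_j+(t^2+3t+1)\,D_j(Z)\ \ge\ t(t+3)\,D_{j-1}(A\cup Z)-\zeta.$$

*Proof.* Let $m=\lceil tq\rceil$ and $M=\frac{m(m+2q+1)}{q(q-1)}$. Write $y^i=(q,\dots,q,i)$. Give $y^i$ weight $M$ for $1\le i\le q$ and weight $1$ for $q<i\le q+m$. All other weights are zero. Put
$$g(i)=F(y^i)-F(y^0),\qquad h(i)=\mathbb Ef(X(y^i)\cup Z)-F(y^0),\qquad D=D_{j-1}(A\cup Z).$$
Submodularity and monotonicity give $\mathbb Ef_{X(y^i)}(A)\ge D-h(i)$ and $g\le h$. So Lemma 5 yields
$$q(M-1)\,g(q)+q\,h(q+m)+\sum_i\mu_j(y^i)h(i)\ \ge\ (qM+m)D-o(1).$$

The sequence $h$ is concave, because $f$ is submodular and the blocks are in random order. Its coefficients above sum to $qM+m+q$. Their center of mass is $q$, since
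$$M\,\frac{q(q-1)}2=\frac{m(m+1)}2+qm.$$
By Jensen's inequality, the terms involving $h$ sum to at most $(qM+m+q)h(q)$. Substitute $g(q)=G_j$ and $h(q)=G_j+D_j(Z)$, and divide by $q$:
$$\Big(2M+\frac mq\Big)G_j+\Big(M+\frac mq+1\Big)D_j(Z)\ \ge\ \Big(M+\frac mq\Big)D-o(1).$$
As $q\to\infty$, we have $M\to t^2+2t$ and $m/q\to t$. The lemma follows because $G_j$, $D_j(Z)$ and $D$ all lie in $[0,2]$. ∎

*Proof of Theorem 2(b).* By Lemma 4, we can partition $O$ into sets $O_1,\dots,O_d$ such that $O_j$ passes in round $j$. Take a matched copy. Write $D_j=D_j(O_{j+1}\cup\dots\cup O_d)$, so that $D_0=1$ and $D_d=0$. If round $j$ uses a parameter $t\ge1/2$, Lemma 6 gives
$$G_j\ge\alpha(t)D_{j-1}-\gamma(t)D_j-\zeta,$$
where
$$\alpha(t)=\frac12+\frac1{4t+10},\qquad\gamma(t)=\frac12+\frac1{4t+2-4/(t+2)}.$$
Let $\tau_i=2i-2+H_i/2$, and use $t=\tau_{d+1-j}$ in round $j$. We have
$$\tau_{i+1}-\tau_i=2+\frac1{2(i+1)}\ge2+\frac1{\tau_{i+1}+2},$$
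which says that $\gamma(\tau_{i+1})\le\alpha(\tau_i)$. When we sum over $j$, each of $D_1,\dots,D_{d-1}$ therefore has a nonnegative coefficient. Thus
$$\sum_jG_j\ge\alpha(\tau_d)-d\zeta=\frac12+\frac1{8d+2H_d+2}-d\zeta.$$
Take $\zeta$ small and rescale $\epsilon$. ∎

### 2.3 A $\frac12+\Omega\big(\frac{r-d+1}r\big)$ approximation in $r$ rounds

With $r$ rounds, every element passes at least $w=r-d+1$ times. This lets us assign most of the value of $O$ to only $O(r/w)$ rounds.

*Proof of Theorem 2(c).* Let $p=\lceil3r/w\rceil\le4r/w$. Put $t=8p-2$ and $Q=t^2+3t+1$, so that $36p^2\le Q\le64p^2$. For each set $J$ of at most $p$ rounds, run copies that use the parameter $t$ in $J$ and a large constant $t'$ elsewhere. As before, passing means passing in all copies.

Suppose $J$ is formed by $p$ independent uniform draws. Each element then passes in some round of $J$ with probability at least $1-e^{-3}>0.95$. By Fact A.3, we can fix $J$ so that the set $O'$ of elements of $O$ that pass in some round of $J$ has $f(O')\ge0.95$. Assign each element of $O$ to a round in which it passes, using a round of $J$ for the elements of $O'$. This defines $O_1,\dots,O_r$. Take a matched copy for $J$.

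We have $t(2t+5)=2Q-8p$ and $t(t+3)=Q-1$, and $D_{j-1}(A\cup Z)\le1$. For $j\in J$, Lemma 6 therefore gives
$$2G_j+D_j(Z)-D_{j-1}(A\cup Z)\ \ge\ \frac{8p\,G_j-1}Q-\zeta.\tag{1}$$
For $j\notin J$, the same calculation shows that the left side is at least $-\zeta$ if $t'$ is large enough.

Let $U=\sum_jG_j$ and $U_J=\sum_{j\in J}G_j$. Summing over all rounds with $A=O_j$ and $Z=\bigcup_{i>j}O_i$ gives
$$2U\ge1+\frac{8p\,U_J-p}Q-r\zeta.\tag{2}$$
Next take $Z=O'\cap\bigcup_{i>j}O_i$. For $j\in J$, use (1) with $A=O_j$. For $j\notin J$, use $G_j+D_j(Z)\ge D_{j-1}(Z)$, which holds by monotonicity. Summing gives
$$U+U_J\ge0.95-p/Q-r\zeta.$$
If $U\ge0.6$, we are done. Otherwise $U_J\ge0.3$ for small $\zeta$, and (2) gives $2U\ge1+\frac{1.4}{64p}-r\zeta$. For small $\zeta$ and $\epsilon$, the output has value at least $\frac12+\frac1{128p}\ge\frac12+\frac w{512r}$. ∎

## 3 Optimality of the approximation factors

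Let $w=r-d+1$ and $p=\lfloor(d-1)/w\rfloor\ge1$, so that $p+1=\lceil d/w\rceil$. Put
$$c=\sqrt{p(p+1)},\qquad K=c(c+p).$$
Then $c^2/K=\beta_{p+1}$. Fix a small constant $\delta>0$. In this section, $O(\delta)$ hides factors that depend only on $d$.

The planted solution has $p+1$ parts. Each lies at the bottom of a chain of $d$ nested sets, which an algorithm can descend by one step per round. For $j\le p$, chain $j$ also contains a layer of decoys. The descent stalls at this layer for $w$ rounds, because the decoys cannot be told from the elements below them until enough of a later chain is known. As a result, the algorithm reaches only the last part.

### 3.1 The objective function

We begin with a continuous function. Its variable $y_j\ge0$ measures the decoys of chain $j\le p$. Its variable $z_j\in[0,1]$ measures the planted elements of chain $j\le p+1$. Write $Y_j=y_1+\dots+y_j$ and $x_+=\max(x,0)$.

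Let $\omega_1,\dots,\omega_p$ be independent exponential variables of mean $1$. Define
$$\xi_{p+1}=c,\qquad\xi_j=\xi_{j+1}+\delta+(1-\delta)\omega_j,$$
$$R_j(Y)=\tfrac12\,\mathbb E(\xi_j-Y)_+^2,\qquad m_j(Y)=-R_j'(Y)=\mathbb E(\xi_j-Y)_+.$$
Note that $\mathbb E\xi_j=c+p+1-j$. Since $c^2=p^2+p$, we have
$$W:=R_1(0)=\tfrac12\big((c+p)^2+p(1-\delta)^2\big)=K-O(\delta).$$
Our function is
$$\Phi(y,z)=W-\sum_{j=1}^p\int_{z_j}^1m_j\big(Y_j+\min(t,\delta)\big)\,dt-(1-z_{p+1})R_{p+1}(Y_p).$$

At $\delta=0$, the $j$-th integral is $\mathbb E[(1-z_j)(\xi_j-Y_j)_+]$. So $\Phi$ is built from copies of the function that [11] uses against thresholding, with random capacities and nested sets of decoys. The distribution of the capacities is chosen to give property (ii) below.

**Lemma 7.** *We have $\Phi(0,0)=0$, and the following hold.*

*(i) Every partial derivative of $\Phi$ lies in $[0,K]$ and is nonincreasing in every variable.*

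*(ii) Let $j\le p$. If $z_j\le\delta$ and all variables of index greater than $j$ are zero, then $\Phi$ depends on $y_j$ and $z_j$ only through $y_j+z_j$.*

*(iii) For $j\le p$, we have $\partial_{y_j}\Phi\le\partial_{z_j}\Phi$ everywhere.*

*(iv) If $z_1,\dots,z_p\le d\delta$, then*
$$\Phi(y,z)\le\frac{c^2}2+\sum_{j=1}^p(p+1-j)\,y_j+O(\delta).$$

*Proof.* Let $\varphi(x)=\frac12(x-Y)_+^2$. For $\lambda>0$, integration by parts gives
$$\mathbb E\big[\varphi(x+\lambda\omega_j)-\lambda\varphi'(x+\lambda\omega_j)\big]=\varphi(x).$$
Take $\lambda=1-\delta$ and average over $x=\xi_{j+1}$. This gives
$$R_j(Y+\delta)-(1-\delta)\,m_j(Y+\delta)=R_{j+1}(Y).$$
For $0\le z\le\delta$, the integral below equals $R_j(Y+z)-R_j(Y+\delta)+(1-\delta)m_j(Y+\delta)$. Hence
$$\int_z^1m_j\big(Y+\min(t,\delta)\big)\,dt+R_{j+1}(Y)=R_j(Y+z).\tag{3}$$

Under the hypothesis of (ii), apply (3) for the indices $p,p-1,\dots,j$ in turn. The subtracted terms of $\Phi$ with index at least $j$ add up to
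$$R_j(Y_{j-1}+y_j+z_j).\tag{4}$$
The other terms involve neither $y_j$ nor $z_j$. This proves (ii), and the case $j=1$ gives $\Phi(0,0)=0$.

For $i,j\le p$, the partial derivatives are
$$\partial_{z_j}\Phi=m_j\big(Y_j+\min(z_j,\delta)\big),\qquad\partial_{z_{p+1}}\Phi=R_{p+1}(Y_p),$$
$$\partial_{y_i}\Phi=\sum_{j=i}^p\int_{z_j}^1\Pr\big[\xi_j>Y_j+\min(t,\delta)\big]\,dt+(1-z_{p+1})(c-Y_p)_+.$$
All of them are nonnegative and nonincreasing in every variable.

To prove (iii), lower $z_j$ to $\min(z_j,\delta)$ and set all variables of larger index to zero. This can only increase $\partial_{y_j}\Phi$. By (4), its new value is $m_j(Y_j+\min(z_j,\delta))$, which is the original value of $\partial_{z_j}\Phi$. It follows that all partial derivatives are at most $\max(c+p,c^2/2)\le K$, completing (i).

For (iv), the $j$-th integral is at least $(1-d\delta)(\mathbb E\xi_j-Y_j-\delta)$. Moreover,
$$\sum_{j=1}^p\mathbb E\xi_j=pc+\frac{c^2}2=K-\frac{c^2}2,\qquad\sum_{j=1}^pY_j=\sum_{j=1}^p(p+1-j)\,y_j.$$
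Substituting these into $\Phi$ and dropping its last term gives the bound. ∎

### 3.2 The hard instance

Let $\Lambda=\lfloor(n/k)^{1/(d-1)}\rfloor$. The memory assumption says that $s=o(k\Lambda)$. Set
$$k_j=\Big\lfloor(1-\delta)\,\frac{2(p+1-j)}{c^2}\,k\Big\rfloor\quad(j\le p),\qquad k_{p+1}=\lfloor\delta k\rfloor.$$
These numbers sum to at most $k$. For each $j\le p+1$, take a chain
$$C_{j,1}\supset C_{j,2}\supset\dots\supset C_{j,d},\qquad|C_{j,\ell}|=k_j\Lambda^{d-\ell},$$
and put $C_{j,d+1}=\emptyset$. The sets $C_{j,1}$ are fixed and disjoint. Each later set is a uniformly random subset of its predecessor of the given size, independently across chains. Elements outside the chains have no effect on $f$.

For $S\subseteq V$, let
$$x_{j,\ell}=|S\cap(C_{j,\ell}\setminus C_{j,\ell+1})|\,/\,k_j.$$
For $j\le p$, the decoys are at depth $b_j=(j-1)w+1\le d-1$, and we put $u_j=x_{j,b_j}$. For the last chain, put $b_{p+1}=d$ and $u_{p+1}=0$. For every chain, define
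$$v_j=\sum_{b_j<\ell<d}\min(x_{j,\ell},\delta)+\min(x_{j,d},1-d\delta),$$
$$y_j=(u_j-\delta)_+,\qquad z_j=\big(v_j-(\delta-u_j)_+\big)_+.$$
Thus $z_j\le v_j\le1$ and $y_j+z_j=(u_j+v_j-\delta)_+$. The instance is
$$f(S)=\Phi(y,z)+K\sum_{j=1}^{p+1}\Big[\min(u_j+v_j,\delta)+\sum_{\ell<b_j}\min(x_{j,\ell},\delta)\Big].\tag{5}$$
In words, the first $\delta$ units of $u_j+v_j$ are withheld from $\Phi$. They earn the flat rate $K$ instead, as do the first $\delta$ units of each layer above them.

**Lemma 8.** *The function $f$ is monotone and submodular, and $f(\emptyset)=0$. Moreover, $f\le K+O(\delta)$ everywhere and $OPT\ge K-O(\delta)$.*

*Proof.* Consider $\Psi(u,v)=\Phi(y,z)+K\sum_j\min(u_j+v_j,\delta)$. It is continuous, with the following right derivatives. (There is no derivative to take in $u_{p+1}$.)

| Region | $\partial_{u_j}\Psi$ | $\partial_{v_j}\Psi$ |
|---|---|---|
| $u_j+v_j<\delta$ | $K$ | $K$ |
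| $u_j<\delta\le u_j+v_j$ | $\partial_{z_j}\Phi$ | $\partial_{z_j}\Phi$ |
| $\delta\le u_j$ | $\partial_{y_j}\Phi$ | $\partial_{z_j}\Phi$ |

When $(u,v)$ increases, no coordinate of $(y,z)$ decreases, and we can only move down the table. By Lemma 7(i) and (iii), the right derivatives of $\Psi$ are therefore nonnegative and nonincreasing in every variable.

Adding an element to $S$ raises at most one coordinate of $(u,v)$, by an amount that does not increase as $S$ grows. So $\Psi$ is a monotone submodular function of $S$. The remaining terms of (5) are also monotone and submodular.

The upper bound follows from $\Phi\le W$. The set $\bigcup_jC_{j,d}$ is feasible, with $y=0$ and every $z_j=1-(d+1)\delta$. Its value is at least $W-O(\delta)$. ∎

### 3.3 What can be learned in $r$ rounds

Chain $j\le p$ is *early* in rounds $i<b_j$, *waiting* in the $w$ rounds $b_j\le i\le jw$, and *late* afterwards. Chain $p+1$ is early in rounds $i<d$ and late afterwards. Since $pw\le d-1$, whenever a chain is waiting, all chains of larger index are early.

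We will let the algorithm know chain $j$ down to depth $\ell_j(i)$ at the start of round $i$. Here $\ell_{p+1}(i)=\min(i,d)$, and for $j\le p$,
$$\ell_j(i)=\begin{cases}i&\text{if } i<b_j,\\ b_j&\text{if } b_j\le i\le jw,\\ i-w&\text{if } i>jw.\end{cases}$$
In particular, $\ell_j(r)=d-1$ for all $j\le p$. Let $\mathcal I_i$ be the list of the sets $C_{j,\ell}$ with $\ell\le\ell_j(i)$. Call a set $S$ *$i$-light* if
$$|S\cap C_{j,\ell_j(i)+1}|\le\delta k_j\qquad\text{for all }j.$$

**Lemma 9.** *For each $i\le r$, there is a set function $f^{(i)}$, determined by $\mathcal I_{i+1}$, that agrees with $f$ on all $i$-light sets.*

*Proof.* We show how to compute $f(S)$ from $S$ and $\mathcal I_{i+1}$, given that $S$ is $i$-light. In each chain, lightness means that the truncations have no effect on the layers deeper than $\ell_j(i)$.

Suppose chain $j$ is early. Then $u_j+v_j\le\delta$, so $y_j=z_j=0$. Its bracket in (5) equals
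$$\sum_{\ell\le i}\min(x_{j,\ell},\delta)+|S\cap C_{j,i+1}|/k_j,$$
which is determined by $\mathcal I_{i+1}$.

Suppose chain $j\le p$ is late, and let $\ell=\ell_j(i)\ge b_j$. The list $\mathcal I_{i+1}$ contains the chain down to $C_{j,\ell+1}$. It determines $x_{j,1},\dots,x_{j,\ell}$, and hence also $u_j$ and
$$v_j=\sum_{b_j<\ell'\le\ell}\min(x_{j,\ell'},\delta)+|S\cap C_{j,\ell+1}|/k_j.$$
If chain $p+1$ is late, it is known completely.

Finally, suppose chain $j$ is waiting. There is at most one such chain. Its layers above depth $b_j$ are known, and so is
$$u_j+v_j=|S\cap C_{j,b_j}|/k_j.$$
This determines its bracket in (5) and the sum $y_j+z_j$. We also have $z_j\le v_j\le\delta$. All later chains are early, so their variables $y$ and $z$ vanish. By Lemma 7(ii), the sum $y_j+z_j$ is all that $\Phi$ needs from chain $j$. ∎

*Proof of Theorem 1.* Fix the random bits of the algorithm. Consider the modified run in which queries in round $i$ are answered by $f^{(i)}$. (Stop this run if it would exceed the limits of the model.) The sets held by the machines in round $i$ of this run are determined by $\mathcal I_i$.

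Given $\mathcal I_i$, the set $C_{j,\ell_j(i)+1}$ is either empty or a uniformly random $1/\Lambda$ fraction of $C_{j,\ell_j(i)}$. A machine thus holds at most $s/\Lambda=o(k)$ of its elements in expectation. By Fact A.1, it holds more than $\delta k_j$ of them with probability at most $2^{-\delta k_j}=n^{-\omega(1)}$.

By a union bound, with probability $1-o(1)$ every machine holds an $i$-light set in every round $i$. Subsets of light sets are light. On this event, Lemma 9 and induction on $i$ show that the real run coincides with the modified one. In particular, the output $S$ is $r$-light.

For an $r$-light set and $j\le p$, we have $x_{j,d}\le\delta$, and so $z_j\le v_j\le d\delta$. Also $y_j\le|S\cap C_{j,1}|/k_j$. For large $n$, Lemma 7(iv) and the choice of $k_j$ give
$$f(S)\le\frac{c^2}2+\big(1+O(\delta)\big)\frac{c^2}2\cdot\frac{|S|}k+O(\delta).$$
Take expectations over the instance and the random bits. Since $\mathbb E|S|\le k$ and $f$ is bounded,
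$$\mathbb Ef(S)\le c^2+O(\delta)+o(1).$$
By Lemma 8, on some instance the expected factor is at most $c^2/K+O(\delta)+o(1)$. As $\delta$ is arbitrary and $c^2/K=\beta_{p+1}$, the main claim follows.

For fewer than $d$ rounds, use a single chain with $k_1=k$ and the function
$$f(S)=x_{1,d}+\sum_{\ell<d}\min(x_{1,\ell},\delta).$$
On sets with at most $\delta k$ elements of $C_{1,i+1}$, this function is determined by $C_{1,1},\dots,C_{1,i+1}$. The same argument shows that with probability $1-o(1)$ the output has $x_{1,d}\le\delta$. Its value is then at most $d\delta$, while $OPT\ge1$. ∎

### 3.4 Algorithms that query only feasible sets

The chains work with other choices of $\Phi$. Here we use a version of the hard streaming function of Norouzi-Fard et al. [16].

*Proof of Theorem 3.* Let $r=2d-2$, so that $w=d-1$ and $p=1$. Put $\theta=k/k_1=1+O(\delta)$. In (5), use $K=2$ and
$$\Phi(y_1,z_1,z_2)=z_1+\theta-(1-z_2)(\theta-y_1)_+.$$
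The right derivatives of this function satisfy Lemma 7(i) and (iii), so $f$ is monotone and submodular as before.

A set of size at most $k$ has $y_1\le\theta$. If it also has $z_2=0$, then $\Phi=y_1+z_1$. Thus Lemma 9 holds for all sets that the algorithm may query, and the output is $r$-light with probability $1-o(1)$. Its value is then at most $\theta+O(\delta)$, whereas $OPT\ge2-O(\delta)$. All instances in the family have the same optimal value, so knowing $OPT$ does not help. This proves the lower bound.

For the algorithms we use Lemma 3 of [11], which gives the following guarantee. Start from $G=\emptyset$. For $\ell=1,\dots,t$, add elements of marginal at least $\alpha_\ell=(\frac t{t+1})^\ell\,OPT/k$ until none is left or $|G|=k$. Then $f(G)\ge(1-(\frac t{t+1})^t)\,OPT$.

To process one threshold, run Algorithm 1 with state $G$. In each round, extend $G$ as far as possible from the sample. An element fails if $|G|<k$ and its marginal is still at least $\alpha_\ell$. An element that passes once passes from then on, so by Lemma 4 the threshold is finished in round $d$.

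Every machine knows $G$ at that point. The next threshold can therefore begin in the same round, using a second sample drawn with the initial probabilities. So $t$ thresholds take $t(d-1)+1$ rounds, and only sets of size at most $k$ are queried. The cases $t=1$ and $t=2$ give $1/2$ and $5/9$. ∎

## A Auxiliary Results

The following facts are standard.

**Fact A.1 (Chernoff bound; see [7] for sampling without replacement).** *Let $X$ be a sum of independent indicators, or a hypergeometric variable. If $t\ge6\,\mathbb EX$, then $\Pr[X\ge t]\le2^{-t}$.*

**Fact A.2.** *Given $S$ with $|S|\ge k$, one can find in polynomial time a $k$-element subset of value at least $\frac k{|S|}f(S)$.*

*Proof.* Submodularity gives $\sum_{e\in S}f_{S\setminus\{e\}}(e)\le f(S)$. So deleting the element of smallest loss keeps at least a $1-1/|S|$ fraction of the value. Repeat until $k$ elements remain. ∎

**Fact A.3.** *If a random set $O'\subseteq O$ contains each element of $O$ with probability at least $\rho$, then $\mathbb Ef(O')\ge\rho f(O)$.*

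*Proof.* Order $O$ as $o_1,o_2,\dots$. By submodularity, $f(O')\ge\sum_{o_i\in O'}f_{\{o_1,\dots,o_{i-1}\}}(o_i)$. Take expectations. ∎
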